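# Which Noise Gives a Free Lunch? The Spectral Tail Determines the Cost of the State Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian, Laplace and Cauchy transition noise all give a control problem a spectral representation in closed form. We show that they differ sharply in what it costs to learn. Consider dynamics that are linear in $d$ known features, with an $n$-dimensional state and independent noise coordinates of density $p$. For every $p$ with Lipschitz logarithm, we determine the minimax regret over $K$ episodes, up to a factor polynomial in $d$, the horizon and logarithms. It is

$$\sqrt K+\sup_{0<m\le K}\; m\,\min\Big\{1,\sqrt{n\,\nu(|\omega|>\sqrt m)}\Big\},$$

where $\nu$ is the spectral measure of $\sqrt p$. The familiar rate $\sqrt{nK}$ is what Chebyshev's inequality gives for this tail. Under Laplace noise the true rate is $\sqrt K+\min\{K,\sqrt n\,K^{1/4}\}$, so learning begins after about $n^{2/3}$ episodes. Under Cauchy noise the state dimension costs only logarithms. The algorithm plans in a model whose estimation error has been absorbed into its noise. The lower bound plants a parity in the dynamics.

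## 1 Introduction

Reinforcement learning (RL) in continuous spaces often models the next state as a function of the current state and action, plus noise. Ren et al. (2022) observed that when the noise density is a positive definite kernel, the transition factorizes into spectral features at no cost. They develop the Gaussian case, and remark that Laplace and Cauchy noise factorize as well.

For dynamics linear in $d$ known features, they also state a regret bound in which the state dimension $n$ does not appear. That statement rests on a covering number that counts $d$ parameters rather than $nd$. With the full count, the argument gives order $\sqrt{nK}$ over $K$ episodes, the same dependence as in Kakade et al. (2020). Still, the remark and the bound together suggest a question:

> *Which noise distributions make the **state dimension free**, and what does it **cost** under the others?*

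Two difficulties stand in the way.

**i)** When $K\ll n$, the dynamics cannot be estimated. The predicted mean is off by about $\sqrt{n/K}$, so the fitted and true transition laws are nearly singular. Arguments that bound a distance between these laws give nothing.

**ii)** At a feature that has been visited often, Monte Carlo estimates any expectation without dependence on $n$. A lower bound must therefore show that such data say nothing about a *new* feature, even though the mean is linear and the reward is known.

We answer the question for every noise density with Lipschitz logarithm. The answer depends on a single function, the tail of the spectral measure of $\sqrt p$. Moments play no role: Cauchy noise is easy, while the kink of the Laplace density forces a polynomial dependence on $n$.

Section 3 addresses i) by simulating with a noise from which the estimation error has been deconvolved. Section 4 states the resulting regret bound and a matching lower bound, which addresses ii). Section 5 evaluates the rate for standard noise models.

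### 1.1 Related Work

In **online nonlinear control**, our model with Gaussian noise is the kernelized nonlinear regulator (Mania et al., 2020; Kakade et al., 2020). With horizon $H$, the latter paper proves regret $\tilde O(\sqrt{d(d+n+H)H^3K})$. Related guarantees cover general model classes (Osband and Van Roy, 2014; Ren et al., 2022; Wang et al., 2024), exponential families (Li et al., 2022) and Gaussian process priors (Flynn et al., 2026). These analyses estimate the transition law, and pay polynomially for the state dimension in the $\sqrt K$ term. We know of no earlier result relating this cost to the smoothness of the noise density.

Our estimator descends from work on **bias reduction**. Shrinking a Gaussian variance to offset the error in an estimated mean goes back to Kolmogorov (1950). Inverting the bias operator by a Neumann series is the iterated bootstrap, which Koltchinskii and Wahl (2021) analyze for log-concave location families. Their minimax error for $C^s$ functionals from $m$ samples contains the term $(n/m)^{s/2}$, and is trivial for $n\ge m$. We apply the series to the density of one coordinate and then take products, which allows $n\gg m$. Simulating one statistical experiment from another is also the subject of Axelrod et al. (2024) and Lou et al. (2024).

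Our **exploration scheme** combines known devices: action elimination (Even-Dar et al., 2006), determinant doubling (Abbasi-Yadkori et al., 2011), replay of a policy cover (Agarwal et al., 2020), and greedy maximization of an error bound (Kaufmann et al., 2021).

Our **lower bound** hides one good action among nearly orthogonal features, as Du et al. (2020) do for misspecified models. Our model is exactly specified. The construction uses the set systems of Nisan and Wigderson (1994), and averaged central differences as in Jackson–Stechkin inequalities (Foucart et al., 2009).

## 2 Preliminaries

We consider an episodic Markov decision process with states in $\mathbb R^n$, a finite action set $\mathcal A$ of arbitrary size, horizon $H\ge2$ and a fixed initial state $s_0$. For $h=0,\dots,H-1$,

$$s_{h+1}=W\varphi(s_h,a_h)+\epsilon_h,\qquad \epsilon_h\sim p^{\otimes n}\ \text{ independently}. \tag{1}$$

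The features $\varphi(s,a)\in\mathbb R^d$, the reward $r(s,a)$ and the density $p$ are known. The matrix $W\in\mathbb R^{n\times d}$, with rows $w_1,\dots,w_n$, is unknown.

Write $PV(s,a)=\mathbb E\,V(W\varphi(s,a)+\epsilon)$, and let $V_h^\pi$, $V_h^*$, $Q_h^*$ be the usual value functions. A learner that plays $\pi_k$ in episode $k$ has

$$\mathrm{Regret}(K)=\sum_{k=1}^K\big[V_0^*(s_0)-V_0^{\pi_k}(s_0)\big].$$

We write $\|v\|_\Lambda^2=v^\top\Lambda v$ and $\hat f(\omega)=\int f(x)e^{-i\omega x}dx$, extended to $L^2$. The Hellinger distance is $D(f,g)=\|\sqrt f-\sqrt g\|_2$. The letters $c,C$, with or without subscripts, denote positive absolute constants.

**Definition 1 (Spectral Tail).** Let $\nu$ be the probability measure with density $|\widehat{\sqrt p}(\omega)|^2/2\pi$. Define

$$\mathcal T(u)=\nu(|\omega|>u),\qquad \psi(u)=\min\{1,\sqrt{n\mathcal T(u)}\},\qquad \Gamma(K)=\sup_{0<m\le K}m\,\psi(\sqrt m).$$

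**Remark (Random Features).** The measure $\nu$ is the law of the random Fourier frequencies of the kernel $k(x,y)=\int\sqrt{p(z-x)p(z-y)}\,dz$. For Gaussian noise, this is the kernel of Ren et al. (2022) with twice the bandwidth. It is positive definite for every $p$.

## 3 Planning with Deconvolved Noise

### 3.1 Key Observation

Suppose we estimate a mean $\mu\in\mathbb R^n$ by $\hat\mu=\mu+Z$, where the coordinates of $Z$ are i.i.d., small, and of known law. The norm of $Z$ may be huge. But $Z$ is itself a kind of noise, so the simulator only has to supply the rest:

$$\boxed{\ \text{choose } q \text{ with } q*\mathrm{Law}(Z_1)\approx p,\ \text{ and simulate } \hat\mu+\xi,\quad \xi\sim q^{\otimes n}.\ }$$

The first lemma bounds the bias of this simulator. Only frequencies above roughly the inverse size of $Z_1$ are lost.

**Lemma 1 (Deconvolution).** *Suppose $\log p$ is 1-Lipschitz. Let $\ell\ge1$ be an integer, and let $Z$ be a real random variable with $|Z|\le\rho$, where $0<\rho\le c_0/\ell^2$. There is a probability density $q$ with $C\ell$-Lipschitz logarithm such that*

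$$D\big(q*\mathrm{Law}(Z),\,p\big)\le 2\sqrt{\mathcal T\big(1/(8\ell\rho)\big)}+3e^{-\ell}.$$

The second lemma bounds the fluctuation. It involves the size of one coordinate of $Z$, and not the norm of $Z$.

**Lemma 2 (Dimension-free Concentration).** *Let $q$ be a density with $A$-Lipschitz logarithm, let $V:\mathbb R^n\to[0,1]$ be measurable, and put $G(z)=\mathbb E_{\xi\sim q^{\otimes n}}V(z+\xi)$. If $Z$ has independent coordinates with $|Z_i|\le\rho$, then for all $\mu$ and all $t>0$,*

$$\mathbb P\big(|G(\mu+Z)-\mathbb EG(\mu+Z)|>t\big)\le2\exp\big(-t^2/(8A^2\rho^2)\big).$$

The simulator can thus be far from the truth in total variation, and yet be accurate on any value function chosen independently of its data.

### 3.2 Algorithm Description

The parameters $\ell,\lambda,\beta,\theta,R$ are set in Section 4.2. Fix an $e^{-2\ell}$-net $\mathcal N$ of the unit ball of $\mathbb R^d$, with $|\mathcal N|\le(3e^{2\ell})^d$. For a matrix $\Lambda\succeq\lambda I$, define

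$$x_\Lambda(\varphi)=\max\{\|\varphi\|_{\Lambda^{-1}},K^{-1/2}\},\qquad b_\Lambda(\varphi)=\min\big\{1,\ Rx_\Lambda(\varphi)+\Gamma(K)R^2x_\Lambda(\varphi)^2\big\}. \tag{2}$$

Apart from logarithms, the state dimension enters the bonus $b_\Lambda$ only through its second-order term.

Algorithm 1 fits the model. It uses least absolute deviations, since the noise need not have a mean.

**Algorithm 1 (Model Fitting).** The input is a matrix $\Lambda$ and transitions $(\varphi_j,s'_j)$ with weights $\alpha_j\in(0,1]$.

1. For each basis vector $e_i$ of $\mathbb R^d$, append $M=\lceil\theta^{-2}\rceil$ artificial transitions. Each has feature $\sqrt{\lambda/M}\,e_i$, weight 1, and a next state drawn from $p^{\otimes n}$.
2. Let $\Sigma=\sum_j\alpha_j^2\varphi_j\varphi_j^\top$. Call the design *balanced* if $\Lambda\preceq4\Sigma$ and $\alpha_j\|\varphi_j\|_{\Sigma^{-1}}\le1/\beta$ for all $j$.
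3. Let row $i$ of $\hat W$ be the lexicographically smallest minimizer of $w\mapsto\sum_j\alpha_j|s'_{j,i}-\langle w,\varphi_j\rangle|$. Let $\Xi$ denote the same fit to i.i.d. responses of density $p$. The learner knows the law of $\Xi$.
4. For $v\in\mathcal N$, put $\rho_v=2\beta x_\Lambda(v)$. If the design is balanced and $\rho_v\le c_0/\ell^2$, obtain $q_v$ from Lemma 1, applied with $\rho_v$ to the law of $\langle\Xi,v\rangle$ given $\|\Xi\|_\Sigma\le\beta$. Otherwise put $q_v=p$.
5. Return $\hat P(\cdot\mid s,a)=\mathrm{Law}(\hat Wv+\xi)$, where $v\in\mathcal N$ is nearest to $\varphi(s,a)$ and $\xi\sim q_v^{\otimes n}$.

Algorithm 2 explores among the actions that may still be optimal. It collects fresh data for each backup, which provides the independence required above.

**Algorithm 2 (Exploration and Elimination).** Start with active sets $\mathcal A_h(s)=\mathcal A$. Run *phases* with batch sizes $m=1,2,4,\dots$ until $K$ episodes are used. Each phase starts with $\Lambda_h=\lambda I$ for all $h$ and an empty list, and repeats the following *round*.

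1. Set $\hat V_H=U_H=0$. For $h=H-1,\dots,0$:
   - For each pair $(\pi',\alpha')$ in the list, run $\pi'$ for $m$ new episodes. Keep their step-$h$ transitions, with weights $\alpha'_h(\varphi)$.
   - Fit $\hat P_h$ to these transitions by Algorithm 1 with $\Lambda_h$.
   - With $b_h(s,a)=b_{\Lambda_h}(\varphi(s,a))$, set
   $$\hat Q_h=r+\hat P_h\hat V_{h+1},\qquad U_h(s,a)=\min\{1,\ b_h(s,a)+\hat P_hU_{h+1}(s,a)\}.$$
   - Let $\hat V_h(s)$ and $U_h(s)$ be their maxima over $a\in\mathcal A_h(s)$.
2. Let $\pi_h(s)$ maximize $U_h(s,\cdot)$ over $\mathcal A_h(s)$, and let $\alpha_h(\varphi)=\min\{1,\theta/\|\varphi\|_{\Lambda_h^{-1}}\}$. Run $\pi$ for $m$ episodes. Let $S_h$ be the sum of $\alpha_h(\varphi)^2\varphi\varphi^\top$ over their step-$h$ features.
3. If $\mathrm{tr}(\Lambda_h^{-1}S_h)>1$ for some $h$, add $(\pi,\alpha)$ to the list, and add $S_h$ to $\Lambda_h$ for every $h$. Otherwise delete from each $\mathcal A_h(s)$ the actions with $\hat Q_h(s,a)<\hat V_h(s)-2HU_h(s)$, and end the phase.

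Our guarantees concern regret. We make no claim about the computational cost of the backups.

## 4 Theoretical Guarantees

### 4.1 Assumptions

**Assumption 1 (Boundedness).** We have $r\in[0,1]$, $\|\varphi\|_2\le1$ and $|W_{ij}|\le B$, where $B\ge1$ is known.

**Assumption 2 (Regular Noise).** The function $\log p$ is 1-Lipschitz, the median of $p$ is $0$, and $p(0)\ge1/L$.

**Remark.** Every density with Lipschitz logarithm satisfies Assumption 2 after the state is shifted and rescaled. This changes $B$ and $\Gamma$ by factors depending only on $p$. Symmetry, unimodality and finite moments are not required. Necessarily $L\ge2$.

Let $\mathcal R^*(K)$ be the minimax regret: the supremum over $(\mathcal A,\varphi,r,s_0)$ of $\inf_{\text{learner}}\sup_W\mathbb E\,\mathrm{Regret}(K)$, subject to Assumption 1.

### 4.2 Main Result

With $C_0$ and $C_1$ sufficiently large, set

$$\ell=\lceil C_0\log(ndHKBL)\rceil,\quad \lambda=e^{-2\ell},\quad \beta=10L\sqrt{d\ell},\quad \theta=\frac1{20L\ell\sqrt{dH}},\quad R=C_1Ld\sqrt H\,\ell^3 .$$

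**Theorem 1 (Regret Upper Bound).** *Under Assumptions 1 and 2, Algorithm 2 satisfies*

$$\mathbb E\,\mathrm{Regret}(K)\le C\big(Ld^2H^5\ell^5\sqrt K+L^2d^4H^7\ell^9\,\Gamma(K)\big).$$

**Theorem 2 (Regret Lower Bound).** *Let $p$ be any density satisfying Assumption 2, and let $\ell_0=2\lceil C_0\log(2nK)\rceil$. If $d\ge8\ell_0^3$, then for every $H\ge2$ and $B\ge1$,*

$$\mathcal R^*(K)\ge\frac cL\big(\sqrt K+\ell_0^{-13}\,\Gamma(K)\big).$$

Together the theorems identify the rate $\sqrt K+\Gamma(K)$ for each individual noise density. When $d\ge 8\ell_0^3$ and $H$ are polylogarithmic in $nK$, they match up to logarithms. The proofs are in Appendices B and C.

*Proof Sketch.* For the upper bound, Lemmas 1 and 2 show that (2) bounds the error of a backup. A phase with batch size $m$ ends when the expected bonus is about $m^{-1/2}+\Gamma(K)/m$. This bounds the suboptimality of every policy played in the next phase.

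For the lower bound, each row of $W$ consists of random signs times a number of size at most about $m^{-1/2}$. Action $a$ averages the entries in a set $S_a$, and these sets overlap little. For one secret action, the signs in $S_a$ have product $+1$ in every row. The next state under that action then has a coordinate density perturbed by a high-order difference of $p$. A known reward detects the perturbation with advantage about $\psi(\sqrt m)$. In contrast, the likelihood of $m$ transitions under other actions is nearly a low-degree polynomial of the signs in $S_a$, so it reveals almost nothing about their product. ∎

**Compared with Kakade et al. (2020) and Ren et al. (2022).** By Plancherel's identity, $\int\omega^2d\nu=\|(\sqrt p)'\|_2^2\le1/4$. This second moment is a quarter of the Fisher information. Chebyshev's inequality gives $\mathcal T(u)\le1/(4u^2)$, and hence

$$\Gamma(K)\le\tfrac12\sqrt{nK}.$$

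So the dependence on $n$ and $K$ obtained by estimating the model corresponds to using only the second moment of $\nu$. Theorem 1 uses the whole tail, at the price of a worse polynomial in $d$ and $H$. Theorem 2 shows that a free factorization does not imply a bound free of the state dimension.

## 5 Examples

The table evaluates the rate for densities that all factorize in the sense of Ren et al. (2022). Constants depend on the density, and the calculations are in Appendix D.

| Noise | $\mathcal T(u)$ for $u\ge1$ | Order of $\sqrt K+\Gamma(K)$ |
|---|---|---|
| Laplace | $\asymp u^{-3}$ | $\sqrt K+\min\{K,\sqrt n\,K^{1/4}\}$ |
| Matérn of order $j-\frac12$, integer $j\ge2$ | $\asymp u^{-(4j-1)}$ | $\sqrt K+\min\{K,\,n^{2/(4j-1)}\}$ |
| Cauchy, logistic | $O(e^{-2u})$ | $\sqrt K+O(\log^2 2n)$ |

**Discussion of the Results.** Laplace noise has three regimes. Up to the factors in the theorems, the regret is linear until $K\approx n^{2/3}$, grows as $\sqrt nK^{1/4}$ until $K\approx n^2$, and is $\sqrt K$ afterwards. For $n^{2/3}\ll K\ll n$, near-optimal control is possible although the transition law cannot yet be estimated. Under Cauchy noise, this is already so after polylogarithmically many episodes.

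**Remark (Gaussian Noise).** The standard Gaussian is a limiting case. Continue its log-density linearly beyond $|x|=A$, where $A=C\sqrt{\log(nHK)}$, and renormalize. This moves the density by at most $(nHK)^{-2}$ in Hellinger distance, so it changes $\Gamma(K)$ and any learner's expected regret by $O(1)$. For the Gaussian, $\nu=N(0,1/4)$ and $\Gamma(K)=O(\log 2n)$. After rescaling by $A$, Theorem 1 applies with $L=O(A)$, and $n$ again enters only through logarithms.

## 6 Conclusion

The cost of the state dimension is set by the spectral tail of the square root of the noise density. This separates noise models that are equally convenient for building representations. We have not determined the optimal dependence on $d$ and $H$, or the rate when $d$ is below the polylogarithmic threshold of Theorem 2. Densities with zeros or jumps also remain open.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
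- A. Agarwal, M. Henaff, S. Kakade, W. Sun. PC-PG: Policy cover directed exploration for provable policy gradient learning. NeurIPS, 2020.
- B. Axelrod, S. Garg, Y. Han, V. Sharan, G. Valiant. On the statistical complexity of sample amplification. *Annals of Statistics*, 2024.
- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
- S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? ICLR, 2020.
- E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.
- H. Flynn, J. Watson, I. Posner, J. Peters. Posterior sampling reinforcement learning with Gaussian processes for continuous control: Sublinear regret bounds for unbounded state spaces. arXiv:2603.08287, 2026.
- S. Foucart, Y. Kryakin, A. Shadrin. On the exact constant in the Jackson–Stechkin inequality for the uniform metric. *Constructive Approximation*, 2009.
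- S. Kakade, A. Krishnamurthy, K. Lowrey, M. Ohnishi, W. Sun. Information theoretic regret bounds for online nonlinear control. NeurIPS, 2020.
- E. Kaufmann, P. Ménard, O. D. Domingues, A. Jonsson, E. Leurent, M. Valko. Adaptive reward-free exploration. ALT, 2021.
- A. N. Kolmogorov. Unbiased estimates. *Izv. Akad. Nauk SSSR Ser. Mat.*, 1950.
- V. Koltchinskii, M. Wahl. Functional estimation in log-concave location families. arXiv:2108.00263, 2021.
- G. Li, J. Li, A. Kabra, N. Srebro, Z. Wang, Z. Yang. Exponential family model-based reinforcement learning via score matching. NeurIPS, 2022.
- M. Lou, G. Bresler, A. Pananjady. Computationally efficient reductions between some statistical models. arXiv:2402.07717, 2024.
- H. Mania, M. Jordan, B. Recht. Active learning for nonlinear system identification with guarantees. Preprint, 2020.
- N. Nisan, A. Wigderson. Hardness vs randomness. *JCSS*, 1994.
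- I. Osband, B. Van Roy. Model-based reinforcement learning and the eluder dimension. NeurIPS, 2014.
- D. Pollard. Asymptotics for least absolute deviation regression estimators. *Econometric Theory*, 1991.
- T. Ren, T. Zhang, C. Szepesvári, B. Dai. A free lunch from the noise: Provable and practical exploration for representation learning. UAI, 2022. arXiv:2111.11485.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.
- Z. Wang, D. Zhou, J. Lui, W. Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994, 2024.

## A Backgrounds on Divergences and Concentration

We use symmetrization, contraction, and the inequalities of Chernoff, Azuma–Hoeffding and McDiarmid in their standard forms. We also need the following facts.

**(A1)** We have $\mathrm{TV}\le D$, and $D^2$ is subadditive over products. Under Assumption 2,

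$$D(p(\cdot-t),p)\le|t|\,\|(\sqrt p)'\|_2\le|t|/2.$$

So shifting $p^{\otimes n}$ by $z$ moves it by at most $\|z\|_2/2$ in total variation. If $f,g$ are shifts of $p$ at distance $t$, then $\mathrm{KL}(f\|g)\le\int(f-g)\log(f/g)\le 2t\,\mathrm{TV}(f,g)\le t^2$.

**(A2)** (Boucheron et al., 2013, Theorem 6.7.) Let $F$ be a function of independent variables, and let $F_i$ be its infimum over the $i$-th variable. If $\sum_i(F-F_i)^2\le v$ almost surely, then $\mathbb P(F-\mathbb EF>t)\le e^{-t^2/(2v)}$.

**(A3)** (Tropp, 2012, Theorem 3.6 and Lemma 5.8.) For independent symmetric $d\times d$ matrices $Y_i$ and $a>0$,

$$\mathbb P\Big(\lambda_{\max}\big(\textstyle\sum_iY_i\big)\ge t\Big)\le e^{-at}\,\mathrm{tr}\exp\Big(\sum_i\log\mathbb Ee^{aY_i}\Big).$$

If $0\preceq X\preceq I$, then $\log\mathbb Ee^{aX}\preceq(e^a-1)\mathbb EX$ for all real $a$.

Now let $X_1,\dots,X_m,X_1',\dots,X_m'$ be i.i.d. copies of such an $X$. Taking $a=1/3$ and using $e^{1/3}+e^{-2/3}<2$ gives

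$$\mathbb P\Big(\textstyle\sum_iX_i\preceq2\sum_iX_i'+3\ell I\Big)\ge1-de^{-\ell}. \tag{3}$$

**(A4)** (Paley–Wiener.) Suppose $g$ is analytic near the strip $|\mathrm{Im}\,z|\le y_0$, and $\int|g(x+iy)|^2dx\le M$ for $|y|\le y_0$. Then $\frac1{2\pi}\int|\hat g(\omega)|^2e^{\pm2y_0\omega}d\omega\le M$.

## B Technical Proof of the Upper Bound

### B.1 Proof for Lemma 1

We first replace $p$ by an analytic density, and then deconvolve that density.

**Smoothing.** Put $u=1/(8\ell\rho)$ and $\tau=\sqrt{2\ell}/u$. Then $\ell/u\le8c_0$, and $\tau\le1$ for small $c_0$. Let

$$\kappa(x)=\frac{\sin(2ux)}{\pi x}\,e^{-x^2/(2\tau^2)},\qquad g=\sqrt p*\kappa .$$

For a standard normal $Y$, we have $\hat\kappa(\omega)=\mathbb P(|\omega+Y/\tau|\le2u)$. This lies in $[0,1]$, and is at least $1-e^{-\ell}$ for $|\omega|\le u$. By Plancherel's identity,

$$\|g-\sqrt p\|_2\le\sqrt{\mathcal T(u)}+e^{-\ell}.$$

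The function $g$ is entire, with $g(x+iy)=\int\sqrt{p(x-t)}\,\kappa(t+iy)\,dt$. For $|y|\le1/u$,

$$|\kappa(t+iy)|\le Cu\,e^{-t^2/(2\tau^2)},\qquad \int\kappa(t+iy)\,dt=\hat\kappa(0)\ge\tfrac12 .$$

Also $|\sqrt{p(x-t)}-\sqrt{p(x)}|\le(e^{|t|/2}-1)\sqrt{p(x)}$. Therefore

$$\big|g(x+iy)-\hat\kappa(0)\sqrt{p(x)}\big|\le Cu\tau^2\sqrt{p(x)}=\frac{2C\ell}{u}\sqrt{p(x)} .$$

For small $c_0$, it follows that $g>0$ on $\mathbb R$ and that $\|g\|_2=\hat\kappa(0)(1+O(\ell/u))$. Let $\tilde p=g^2/\|g\|_2^2$. Then

$$D(\tilde p,p)\le2\|g-\sqrt p\|_2\le2\sqrt{\mathcal T(u)}+2e^{-\ell}. \tag{4}$$

Since $\log p$ is 1-Lipschitz, we also get $|\tilde p(z)-p(x)|\le\gamma p(x)$ for all real $x$ and complex $z$ with $|z-x|\le1/u$. Here $\gamma=C\ell/u\le1/4$. Cauchy's estimates give

$$|\tilde p^{(j)}(x)|\le\gamma\, j!\,u^j\,p(x)\qquad(j\ge1).$$

**Deconvolution.** Let $\mathcal Bf(x)=f(x)-\mathbb Ef(x-Z)$. By the mean value theorem,

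$$|\mathcal B^jf(x)|\le\rho^j\sup_{|x'-x|\le j\rho}|f^{(j)}(x')|.$$

For $j\le\ell$, we have $j!(\rho u)^j\le8^{-j}$, and $p(x')\le2p(x)$ on this interval. Hence

$$|\mathcal B^j\tilde p|\le2\gamma\,8^{-j}p\quad(1\le j\le\ell),\qquad |(\mathcal B^j\tilde p)'|\le2\gamma u\,(j+1)8^{-j}p\quad(0\le j\le\ell).$$

Define $q=\sum_{j=0}^{\ell-1}\mathcal B^j\tilde p$. The terms with $j\ge1$ integrate to zero, so $\int q=1$. Moreover $|q-p|\le2\gamma p\le p/2$ and $|q'|\le3\gamma u\,p$. Thus $q$ is a density with $|(\log q)'|\le6\gamma u\le C\ell$.

Finally, $q*\mathrm{Law}(Z)=(I-\mathcal B)q=\tilde p-\mathcal B^\ell\tilde p$. Its squared Hellinger distance from $\tilde p$ is at most $\int(\mathcal B^\ell\tilde p)^2/\tilde p\le e^{-2\ell}$. Combining this with (4) proves the lemma. ∎

### B.2 Proof for Lemma 2

If $2A\rho>1$, the stated bound exceeds 1 for $t\le1$, and there is nothing to prove. Assume $2A\rho\le1$.

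Take $y,y'\in\mu+[-\rho,\rho]^n$, and let $y^{(i)}$ be $y$ with coordinate $i$ replaced by $y_i'$. Then

$$G(y^{(i)})-G(y)=\mathbb E\big[V(y+\xi)\,\zeta_i\big],\qquad \zeta_i=\frac{q(\xi_i+y_i-y_i')}{q(\xi_i)}-1 .$$

The $\zeta_i$ are independent and centered, and $|\zeta_i|\le e^{2A\rho}-1\le4A\rho$. Bessel's inequality gives

$$\sum_i\big(G(y^{(i)})-G(y)\big)^2\le16A^2\rho^2\,\mathrm{Var}\,V(y+\xi)\le4A^2\rho^2 .$$

This holds for every $y'$. Apply (A2) to $G$ and to $-G$. ∎

### B.3 Accuracy of the Fitted Model

In this subsection the design is fixed and balanced. We assume that all responses, including the artificial ones, equal $W\varphi_j+\epsilon_j$ with independent noise. The fit is translation equivariant, so the row errors $\hat w_i-w_i$ are independent copies of $\Xi$.

**Lemma 3.** $\mathbb P(\|\Xi\|_\Sigma>\beta)\le e^{-\ell}$.

*Proof.* We use the convexity argument of Pollard (1991). With scalar noises $\epsilon_j$, the vector $\Xi$ minimizes

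$$F(w)=\sum_j\big(|\alpha_j\epsilon_j-\alpha_j\langle w,\varphi_j\rangle|-|\alpha_j\epsilon_j|\big).$$

For $\alpha\in(0,1]$, let $f(t)=\mathbb E[|\alpha\epsilon-t|-|\alpha\epsilon|]$. For $0\le t\le1$,

$$f'(t)=2\,\mathbb P(0<\alpha\epsilon\le t)\ge2\,\mathbb P(0<\epsilon\le t)\ge\frac{2t}{eL}.$$

Negative $t$ is treated in the same way, so $f(t)\ge t^2/(eL)$ for $|t|\le1$. On the ellipsoid $\|w\|_\Sigma=\beta$, balance gives $\alpha_j|\langle w,\varphi_j\rangle|\le1$. Hence $\mathbb EF(w)\ge\beta^2/(eL)$ there.

Let $S$ be the supremum of $\mathbb EF-F$ over this ellipsoid. Since $\sum_j\alpha_j^2\|\varphi_j\|^2_{\Sigma^{-1}}=d$, symmetrization and contraction give $\mathbb ES\le2\beta\sqrt d$. Changing $\epsilon_j$ changes $S$ by at most $2\beta\alpha_j\|\varphi_j\|_{\Sigma^{-1}}$. By McDiarmid's inequality, with probability at least $1-e^{-\ell}$,

$$S\le2\beta\sqrt d+\beta\sqrt{2d\ell}<\beta^2/(eL).$$

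Then $F>0=F(0)$ on the ellipsoid. By convexity, all minimizers lie inside it. ∎

**Lemma 4 (One-step Error).** *Fix a measurable $V:\mathbb R^n\to[0,1]$. With probability at least $1-(n+1)e^{-\ell}$,*

$$|\hat PV(s,a)-PV(s,a)|\le b_\Lambda(\varphi(s,a))\quad\text{for all }(s,a).$$

*Proof.* Condition on the event that $\|\hat w_i-w_i\|_\Sigma\le\beta$ for all $i$. It has probability at least $1-ne^{-\ell}$, and the row errors remain i.i.d. under this conditioning.

Let $v\in\mathcal N$ have $\rho_v\le c_0/\ell^2$. The coordinates of $Z=(\hat W-W)v$ are i.i.d., with the law used to define $q_v$. They satisfy $|Z_i|\le\beta\|v\|_{\Sigma^{-1}}\le\rho_v$. The fitted expectation at $v$ is $G(Wv+Z)$, where $G$ is as in Lemma 2 with $q=q_v$.

By Lemma 1 and (A1), the mean of $G(Wv+Z)$ differs from $\mathbb EV(Wv+\epsilon)$ by at most

$$2\psi\big(1/(8\ell\rho_v)\big)+3\sqrt n\,e^{-\ell}.$$

By Lemma 2, it deviates from its mean by more than $C\ell\rho_v\sqrt{40d\ell}$ with probability at most $2e^{-5d\ell}$. A union bound over $\mathcal N$ costs at most $e^{-\ell}$.

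Now let $\varphi$ be any feature, let $v$ be its nearest net point, and put $x=x_\Lambda(\varphi)$. Since $\|v-\varphi\|_{\Lambda^{-1}}\le e^{-\ell}\le x$, we have $\rho_v\le4\beta x$.

If $\rho_v>c_0/\ell^2$, then $Rx\ge1$, so $b_\Lambda(\varphi)=1$ and the claim is trivial. Otherwise, replacing $\varphi$ by $v$ changes the true expectation by at most $B\sqrt{nd}\,e^{-2\ell}\le x$, by (A1). Also $3\sqrt ne^{-\ell}\le x$. The total error is therefore at most

$$CLd\ell^2x+2\psi\big(1/(32\ell\beta x)\big).$$

The definition of $\Gamma$ gives $\psi(1/t)\le t^2\,\Gamma(K)$ whenever $t\ge K^{-1/2}$. So the error is at most $Rx+\Gamma(K)R^2x^2$ when $C_1$ is large. It is also at most 1. ∎

### B.4 Proof for Theorem 1

**Step 1: counting rounds.** Every completed round uses an episode, so at most $K$ rounds are begun.

For positive semidefinite $X$, we have $\det(I+X)\ge1+\mathrm{tr}\,X$. Thus a round that does not end its phase at least doubles some $\det\Lambda_h$. Since $\lambda I\preceq\Lambda_h\preceq(\lambda+K)I$, a phase begins at most

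$$1+dH\log_2(1+K/\lambda)\le J:=4dH\ell$$

rounds. A phase with batch size $m$ therefore uses at most $HJ^2m$ episodes.

**Step 2: the artificial transitions.** Consider an idealized run in which each artificial response has the term $W\varphi_j$ added to it. By (A1), this changes the law of the data of one fit by at most $\sqrt\lambda\|W\|_F$ in total variation. The real and idealized runs can thus be coupled to agree except with probability $KHB\sqrt{nd}\,e^{-\ell}$. We analyze the idealized run.

**Step 3: all designs are balanced.** Fix $h$ and a phase. Write $\Lambda^{(i)}$, $\alpha^{(i)}$ and $S^{(i)}$ for the values of $\Lambda_h$, $\alpha_h$ and $S_h$ in its round $i$.

Once the policy of round $i$ is chosen, imagine drawing in advance all batches of episodes that may ever be requested from it. These batches are i.i.d. given the past. Let $\tilde S^{(i)}$ be the weighted Gram matrix of the batch used for the step-$h$ fit in a later round $j$. Apply (3) to the matrices

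$$\theta^{-2}\alpha^{(i)}(\varphi)^2\,(\Lambda^{(i)})^{-1/2}\varphi\varphi^\top(\Lambda^{(i)})^{-1/2}\preceq I.$$

Except with probability $de^{-\ell}$, this gives

$$S^{(i)}\preceq2\tilde S^{(i)}+3\ell\theta^2\Lambda^{(i)}.$$

The design in round $j$ has $\Sigma=\lambda I+\sum_{i<j}\tilde S^{(i)}$. Sum over $i<j$, using $\Lambda^{(i)}\preceq\Lambda^{(j)}$ and $3J\ell\theta^2\le1/2$. We get $\Lambda^{(j)}\preceq2\Sigma+\Lambda^{(j)}/2$, that is, $\Lambda^{(j)}\preceq4\Sigma$.

A transition replayed from round $i$ then satisfies

$$\alpha^{(i)}(\varphi)\|\varphi\|_{\Sigma^{-1}}\le2\alpha^{(i)}(\varphi)\|\varphi\|_{(\Lambda^{(i)})^{-1}}\le2\theta\le1/\beta.$$

An artificial transition has $\|\varphi\|_{\Sigma^{-1}}\le M^{-1/2}\le\theta$. So all designs are balanced, except with probability $K^2Hde^{-\ell}$.

**Step 4: concentration.** The function $U_{h+1}$ is determined before the data for $\hat P_h$ are collected. These data come from independent runs of fixed policies. Given the past and their step-$h$ features, their step-$h$ noises are therefore i.i.d. By Lemma 4, except with probability $2KH(n+1)e^{-\ell}$, every balanced fit satisfies

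$$|(\hat P_h-P)V^*_{h+1}|\le Hb_h,\qquad |(\hat P_h-P)U_{h+1}|\le b_h. \tag{5}$$

Next, $\mathrm{tr}(\Lambda_h^{-1}S_h)$ is a sum of $m$ i.i.d. copies of $Y_h=\min\{\theta^2,\|\varphi(s_h,a_h)\|^2_{\Lambda_h^{-1}}\}$ under $\pi$. If $\mathbb E^\pi Y_h>2/m$, then by Chernoff's bound this sum is at most 1 with probability at most $e^{-1/(4\theta^2)}\le e^{-\ell}$. So except with probability $KHe^{-\ell}$, every round that ends a phase has

$$\mathbb E^\pi Y_h\le2/m\quad\text{for all }h. \tag{6}$$

For large $C_0$, the failure probabilities in Steps 2–4 sum to at most $1/K$. They contribute at most $H$ to the expected regret. Assume from now on that no failure occurs.

**Step 5: elimination.** Consider the last round of a completed phase, so that $m\le K$. Suppose inductively that the active sets contain all optimal actions. We have

$$\hat Q_h-Q_h^*=(\hat P_h-P)V_{h+1}^*+\hat P_h(\hat V_{h+1}-V^*_{h+1}).$$

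Since $\hat P_h$ is a Markov kernel, both $\hat Q_h$ and $Q_h^*$ lie in $[0,H]$. Backward induction with (5) gives

$$|\hat Q_h-Q_h^*|(s,a)\le HU_h(s,a),\qquad |\hat V_h-V_h^*|(s)\le HU_h(s).$$

Thus all optimal actions survive, and every surviving action satisfies $V_h^*(s)-Q_h^*(s,a)\le4HU_h(s)$.

By (5), $U_h(s)\ge PU_{h+1}(s,a)$ for every active $a$. Hence every policy $\pi'$ using surviving actions has $\mathbb E^{\pi'}U_h(s_h)\le U_0(s_0)$. It follows that

$$V_0^*(s_0)-V_0^{\pi'}(s_0)=\mathbb E^{\pi'}\sum_h\big[V_h^*(s_h)-Q_h^*(s_h,a_h)\big]\le4H^2U_0(s_0).$$

Along the greedy policy $\pi$, (5) gives $U_h\le2b_h+PU_{h+1}$. So $U_0(s_0)\le2\sum_h\mathbb E^\pi b_h$.

Put $y_h^2=\max\{Y_h,1/K\}$. Because $R\theta\ge1$, we have $b_h\le Ry_h+\Gamma(K)R^2y_h^2$. By (6), $\mathbb E^\pi y_h^2\le3/m$. Every policy played in the next phase is therefore suboptimal by at most

$$8H^3\Big(R\sqrt{3/m}+3R^2\,\Gamma(K)/m\Big).$$

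**Step 6: summation.** The next phase has $N\le\min\{K,2HJ^2m\}$ episodes, so $N/\sqrt m\le J\sqrt{2HK}$. Its regret is at most

$$C\big(H^{7/2}JR\sqrt K+H^4J^2R^2\,\Gamma(K)\big).$$

The first phase costs at most $H\min\{K,HJ^2\}\le H^{3/2}J\sqrt K$. There are at most $\ell$ phases. Substituting $J$ and $R$ proves the theorem. ∎

## C Technical Proof of the Lower Bound

In this appendix we write $\ell$ for $\ell_0$. It is even, and exceeds any required absolute constant when $C_0$ is large. Fix an integer $1\le m\le K$, and put

$$k=\ell^2,\qquad \rho=\frac1{\ell^2\sqrt m},\qquad u=\frac{\ell^4}{\rho}=\ell^6\sqrt m .$$

In our instances the feature $\varphi_a$ depends only on the action, and the reward only on the state. Let $g_W(a)=\mathbb E\,r(W\varphi_a+\epsilon)$. The expected regret is then the expected sum of $\max_ag_W(a)-g_W(a_h)$ over all transitions with $h\le H-2$. At least half of the first $m$ transitions are of this kind.

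### C.1 Parities Detect the Spectral Tail

For independent uniform signs $\sigma_1,\dots,\sigma_k$ with average $\bar\sigma$, define

$$\Delta_t(x)=\mathbb E\big[\sigma_1\cdots\sigma_k\;p(x-t\bar\sigma)\big].$$

We measure its size in the norm $\|f\|_*^2=\int f^2/p$.

**Lemma 5.** *There is $t\in[-\rho,\rho]$ with $\|\Delta_t\|_*\ge\sqrt{\mathcal T(u)}/(2\ell)-3e^{-\ell}$.*

*Proof.* Put $a_j=2^{-k}\binom k{k/2+j}$. Since $k/2$ is even,

$$\Delta_t=\sum_{|j|\le k/2}(-1)^ja_j\,p(\cdot-2jt/k).$$

The coefficients satisfy $\sum_j a_j=1$, $\sum_j(-1)^ja_j=0$ and $a_0\ge1/(2\ell)$.

Let $t\sim N(0,\tau^2)$ with $\tau=\rho/(2\sqrt\ell)$. For $j\ne0$, let $\gamma_j$ be the normal density of $2jt/k$. Then $\mathbb E_t\Delta_t=a_0(p-\tilde p)$, where

$$\tilde p=p*\kappa,\qquad \kappa=-a_0^{-1}\sum_{j\ne0}(-1)^ja_j\gamma_j,\qquad \int\kappa=1 .$$

We have $\|\Delta_t\|_*\le e^{|t|}$, and Cauchy–Schwarz gives $\mathbb E[e^{|t|}\mathbf 1_{|t|>\rho}]\le2e^{-\ell}$. Therefore

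$$\|p-\tilde p\|_*\le2\ell\Big(\max_{|t|\le\rho}\|\Delta_t\|_*+2e^{-\ell}\Big). \tag{7}$$

The function $\tilde p$ is entire. Let $y_0=2\tau/k=\rho\,\ell^{-5/2}$. Each $\gamma_j$ has standard deviation between $y_0$ and $\tau$. For $|y|\le y_0$, we thus have $|\gamma_j(x+iy)|\le\sqrt e\,\gamma_j(x)$. Also $\int\kappa(x+iy)\,dx=1$. Using $|p(x-z)-p(x)|\le(e^{|z|}-1)p(x)$, we obtain

$$|\tilde p(x+iy)-p(x)|\le C\ell\tau\,p(x)\le p(x)/2 .$$

So $\tilde p$ has positive real part on this strip. Its principal square root $g$ is analytic there, with $|g(x+iy)|^2\le\frac32p(x)$. Since $y_0u\ge\ell$, (A4) gives

$$\frac1{2\pi}\int_{|\omega|>u}|\hat g|^2\le3e^{-2\ell}.$$

Hence $\sqrt{\mathcal T(u)}\le\|\sqrt p-g\|_2+2e^{-\ell}\le\|p-\tilde p\|_*+2e^{-\ell}$. Combine this with (7). ∎

Fix this $t$. Let $p_0(x)=\mathbb E\,p(x-t\bar\sigma)$ be the density of $t\bar\sigma+\epsilon$. Conditioned on $\sigma_1\cdots\sigma_k=1$, the density of the same variable is $p_1=p_0+\Delta_t$.

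**Lemma 6.** *The distance $\delta=\mathrm{TV}(p_0^{\otimes n},p_1^{\otimes n})$ satisfies $\delta\ge\psi(u)/(192\ell)-2\rho$.*

*Proof.* We have $e^{-\rho}p\le p_0\le e^\rho p$. Since the parity is centered, $|\Delta_t|\le(e^\rho-1)p$. So under $p_0$, the variable $\zeta=\Delta_t/p_0$ is centered and satisfies $|\zeta|\le2\rho$. Its standard deviation $v$ is at least $\|\Delta_t\|_*/2$. We claim that

$$\delta\ge\tfrac1{48}\min\{1,\sqrt n\,v\}-\rho. \tag{8}$$

We may assume $v>0$. Keep only $n'=\min\{n,\lfloor1/(16v^2)\rfloor\}$ coordinates, and put $\eta=\sqrt{n'}\,v$. Then $\min\{\sqrt nv,1/6\}\le\eta\le1/4$. If $\eta<2\rho$, then (8) is trivial. Otherwise let

$$S=\sum_{i\le n'}\zeta_i,\qquad Y=\prod_{i\le n'}(1+\zeta_i)-1,$$

where the $\zeta_i$ are independent copies of $\zeta$.

We have $\mathbb ES^2=\eta^2$ and $\mathbb ES^4\le3\eta^4+4\rho^2\eta^2\le4\eta^4$. By Hölder's inequality, $\mathbb E|S|\ge\eta/2$. By orthogonality,

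$$\mathbb E(Y-S)^2=(1+v^2)^{n'}-1-\eta^2\le\eta^4.$$

Thus $\delta\ge\frac12\mathbb E|Y|\ge\frac12(\eta/2-\eta^2)\ge\eta/8$, which proves (8). The lemma follows from (8), Lemma 5 and $\sqrt ne^{-\ell}\le\rho$. ∎

### C.2 The Instances

Take $N=4m$ actions. Split $8\ell^3$ of the feature coordinates into $k$ blocks of size $8\ell$, and set all other coordinates to zero.

For each action $a$, form a set $S_a$ by picking one element uniformly from each block. Two such sets share $\ell$ or more elements with probability at most $\binom k\ell(8\ell)^{-\ell}\le(e/8)^\ell\le e^{-\ell}$. Since $N^2e^{-\ell}<1$, we can fix sets with

$$|S_a|=k,\qquad |S_a\cap S_{a'}|<\ell\quad(a\ne a').$$

The known features and reward are

$$\varphi_a=\mathbf 1_{S_a}/k,\qquad r(s)=\mathbf 1\{p_1^{\otimes n}(s)>p_0^{\otimes n}(s)\}.$$

Each row of $W$ equals $t\sigma$ for some $\sigma\in\{\pm1\}^{8\ell^3}$, so Assumption 1 holds. Write $\chi_a(\sigma)=\prod_{j\in S_a}\sigma_j$. We use two kinds of prior, both with independent rows:

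- Under $\Pi_0$, each sign vector is uniform.
- Under $\Pi_a$, each sign vector is uniform on $\{\chi_a=1\}$.

Under $\Pi_a$, the signs in $S_{a'}$ are uniform for $a'\ne a$, because $S_a\not\subseteq S_{a'}$. So $W\varphi_{a'}+\epsilon$ has law $p_0^{\otimes n}$, whereas $W\varphi_a+\epsilon$ has law $p_1^{\otimes n}$. The prior mean of $g_W(a)-g_W(a')$ is therefore $\delta$.

For every action, the mean of the next state has independent coordinates bounded by $\rho$. Apply Lemma 2 with $q=p$ and deviation $\sqrt{8\ell}\,\rho$. With $\Pi_a$-probability at least $1-2Ne^{-\ell}\ge5/6$,

$$g_W(a)-g_W(a')\ge\delta-6\sqrt\ell\,\rho\quad\text{for all }a'\ne a. \tag{9}$$

### C.3 Other Actions Do Not Reveal the Parity

Fix a learner. Let $\mathbb P_0$ and $\mathbb P_a$ be the laws of its first $m$ actions and next states, $(a_j,x_j)_{j\le m}$, under $\Pi_0$ and $\Pi_a$. Let $E_a$ be the event that none of these actions is $a$.

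**Lemma 7.** *There is an action $a$ with $\mathbb P_a(E_a)\ge2/3$.*

*Proof.* The log-likelihood of row $i$ is

$$F_i(\sigma)=\sum_{j\le m}\log\frac{p(x_{j,i}-t\langle\sigma,\varphi_{a_j}\rangle)}{p(x_{j,i})}.$$

The learner's action probabilities cancel in the likelihood ratio, and the priors are products over rows. So, with $\sigma$ uniform,

$$\frac{d\mathbb P_a}{d\mathbb P_0}=\prod_{i=1}^n\Big(1+\frac{\mathbb E_\sigma[\chi_ae^{F_i}]}{\mathbb E_\sigma[e^{F_i}]}\Big). \tag{10}$$

Let $\mathcal G$ be the event that $|F_i(\sigma)|\le1$ for all $i$ and $\sigma$. Each summand of $F_i(\sigma)$ lies in $[-\rho,\rho]$. Given $W$, the past and the current action, its mean is a difference of two KL divergences between shifts of $p$ at distance at most $2\rho$. By (A1), these means sum to at most $4m\rho^2\le1/2$ in absolute value. The Azuma–Hoeffding inequality and a union bound give

$$\mathbb P_0(\mathcal G^c)\le2n\,2^{8\ell^3}\exp\big(-1/(8m\rho^2)\big)=2n\,2^{8\ell^3}e^{-\ell^4/8}\le e^{-\ell}.$$

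Now consider a transcript in $E_a\cap\mathcal G$, and fix the signs outside $S_a$. Each summand of $F_i$ depends on fewer than $\ell$ of the signs in $S_a$. Hence for $j\le\ell$, the power $F_i^j$ has degree less than $k$ in these signs, and is orthogonal to $\chi_a$. Expanding the exponential gives

$$|\mathbb E_\sigma[\chi_ae^{F_i}]|\le\sum_{j>\ell}\frac1{j!}\le\frac1{\ell!},\qquad \mathbb E_\sigma[e^{F_i}]\ge\frac1e .$$

So (10) is at least $1-ne^{-\ell}$ on $E_a\cap\mathcal G$.

At most $m$ of the $4m$ actions are played, so some $a$ has $\mathbb P_0(E_a)\ge3/4$. For this action,

$$\mathbb P_a(E_a)\ge(1-ne^{-\ell})(3/4-e^{-\ell})\ge2/3.\qquad∎$$

### C.4 Proof for Theorem 2

Take the action $a$ of Lemma 7. Under $\Pi_a$, the events $E_a$ and (9) occur together with probability at least $1/2$. Using Lemma 6,

$$\mathcal R^*(K)\ge\frac m4\big(\delta-6\sqrt\ell\,\rho\big)\ge\frac{m\,\psi(\ell^6\sqrt m)}{768\,\ell}-\sqrt m . \tag{11}$$

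Let $m'\in(0,K]$ be real. If $m'\ge\ell^{12}$, use (11) with $m=\lfloor m'/\ell^{12}\rfloor$. Then $m\ge m'/(2\ell^{12})$, and $\psi(\ell^6\sqrt m)\ge\psi(\sqrt{m'})$ because $\psi$ is nonincreasing. If $m'<\ell^{12}$, then $\ell^{-13}m'\psi(\sqrt{m'})\le1\le\sqrt K$. Taking the supremum over $m'$ gives

$$\mathcal R^*(K)\ge c\,\ell^{-13}\,\Gamma(K)-\sqrt K. \tag{12}$$

It remains to prove the usual two-point bound. Take two actions with features $\pm e_1$, and let $r$ indicate that the first coordinate of the state is positive. Let $W_{11}=\pm t$ with $t=1/(4\sqrt K)$, and let all other entries vanish.

The optimal actions of the two instances differ, and the gap is $\mathbb P(|\epsilon_1|<t)\ge2t/(eL)$. By (A1), the laws of the first $K$ transitions have KL divergence at most $4Kt^2=1/4$. Their total variation distance is therefore at most $1/2$. Averaged over the two instances, each of the first $K$ actions is wrong with probability at least $1/4$. Thus

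$$\mathcal R^*(K)\ge c\sqrt K/L. \tag{13}$$

By (12) and (13), $\sqrt K+\ell^{-13}\Gamma(K)\le C(\mathcal R^*(K)+\sqrt K)\le CL\,\mathcal R^*(K)$. ∎

## D Bounds on the Complexity Term for Standard Noise

**Polynomial tails.** Suppose $\mathcal T(u)\asymp u^{-a}$ for $u\ge1$. For $m\ge1$,

$$m\,\psi(\sqrt m)\asymp\min\{m,\sqrt n\,m^{1-a/4}\},$$

and the two expressions are equal at $m=n^{2/a}$. Hence $\Gamma(K)\asymp\min\{K,\sqrt nK^{1-a/4}\}$ for $a\le4$, and $\Gamma(K)\asymp\min\{K,n^{2/a}\}$ for $a\ge4$.

**Laplace.** For $p(x)=e^{-|x|}/2$, the measure $\nu$ has density $\frac4\pi(1+4\omega^2)^{-2}$. Thus $a=3$.

**Matérn.** The Matérn density of order $j-\frac12$ is the $j$-fold convolution of the Laplace density. Convolution preserves the Lipschitz bound on the logarithm, so Assumption 2 holds.

This density is a positive polynomial in $|x|$ times $e^{-|x|}$. Its first discontinuous derivative has order $2j-1$, with a single jump at the origin. The function $\sqrt p$ has a jump in the same derivative, and all its derivatives are integrable on each half-line. Integration by parts gives $|\widehat{\sqrt p}(\omega)|\asymp|\omega|^{-2j}$ for large $|\omega|$. Thus $a=4j-1$.

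**Cauchy and logistic.** Both densities satisfy Assumption 2.

- For $p(x)=1/(\pi(1+x^2))$, we have $\widehat{\sqrt p}(\omega)=2\mathrm K_0(|\omega|)/\sqrt\pi$, where $\mathrm K_0$ is the modified Bessel function.
- For $p(x)=\frac14\mathrm{sech}^2(x/2)$, we have $\widehat{\sqrt p}(\omega)=\pi\,\mathrm{sech}(\pi\omega)$.

In both cases $\mathcal T(u)\le Ce^{-2u}$. Therefore

$$\Gamma(K)\le\sup_{m>0}\,m\min\{1,C\sqrt n\,e^{-\sqrt m}\}\le C\log^2(2n).$$
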